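# Minimax identification of the informative core of a network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the core-periphery model of Miao and Li, periphery nodes connect at random, while the core may follow any approximately low-rank pattern. We determine how far the core nodes must deviate from random connection for the core to be identified exactly. Let $r$ be the rank, $\mu_0$ the incoherence parameter, $m=\mu_0^2r$, and $p^*$ the largest edge probability. If $p^*\le n^{-1/4}$ or $r\le\sqrt n$, a squared row deviation of order
$$p^*\Big(\log n+\min\big\{m,\ \sqrt m\,(n\log n)^{1/4}\big\}\Big)$$
is sufficient, and for $r\ge6$ and $\mu_0\ge3$ it is also necessary. The earlier guarantee required $p^*(m\log n+m^2)$, together with an eigengap and a bounded condition number. Our procedure needs neither eigenvalue condition, runs in polynomial time, and is not told the rank or the core size.

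## 1 Introduction

In many large networks only some of the nodes carry structure worth modeling, and the remaining nodes add noise to any fitted model. Miao and Li (2023) formalized this situation by calling a node *peripheral* when its connection probabilities are uninformative, with no parametric model for the remaining *core*. The goal is to recover the core exactly (strong consistency), so that later analysis can treat it as given.

Most other work defines the core through its density. This includes the block formulations of Borgatti and Everett (2000) and Zhang et al. (2015), submatrix localization (Cai et al., 2017), and the recent recovery guarantees of Yanchenko et al. (2025). These results do not cover a general core that is no denser than its periphery. Miao and Li handle such cores by estimating every row of the probability matrix with a truncated SVD, using the perturbation theory of Lei (2019). Row-wise theory has advanced since then. Tang and Cape (2025) allow growing rank without assuming incoherence, but need an eigengap above the noise level. Mehrotra et al. (2026) select the gap from the data, at the price of extra powers of the rank and of $\log n$. To our knowledge, the signal strength actually needed to identify a general core has not been determined.

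This paper gives matching upper and lower bounds for it. Let $h$ be the smallest norm of a centered core row of the probability matrix. A trimmed projection estimator lowers the requirement on $h^2/p^*$ from $m\log n+m^2$ to $m+\log n$, with no condition on the leading eigenvalues. This is still suboptimal when $m\gg\sqrt{n\log n}$. In that range a whitened count of signed four-cycles identifies the core at the smaller level $\sqrt m(n\log n)^{1/4}$, without estimating its rows. The lower bound shows that the change of rate is a property of the problem.

Several ingredients come from earlier work.

- Projecting a row on an independently estimated subspace goes back to McSherry (2001); see also Cai et al. (2017).
- The trimming step and its analysis adapt robust mean estimation (Diakonikolas et al., 2020; Depersin and Lecué, 2022).
- Signed cycles are standard for global tests on networks (Bubeck et al., 2016; Jin et al., 2021).
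- Diagonal deletion and ridge whitening are used in high-dimensional mean testing (Chen and Qin, 2010; Chen et al., 2011).
- Lemma 3 builds on the leverage argument of Cohen et al. (2015).
- The lower bound uses the second moment method for spiked matrices (see Perry et al., 2018).

Section 2 describes the model and the algorithms, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2 Methodology

**Notations.** We write $L=\log n$. The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius norm, largest row norm and largest absolute entry are $\|\cdot\|_F$, $\|\cdot\|_{2,\infty}$ and $\|\cdot\|_{\max}$. The matrix $M_{S,*}$ consists of the rows of $M$ indexed by $S$, and $M^\circ$ is $M$ with its diagonal set to zero. The vector $\mathbf 1_S$ is the indicator of $S$. The centering matrix $H$ is the projection orthogonal to $\mathbf 1$, in the dimension given by the context.

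### 2.1 The core-periphery model

Let $P\in[0,1]^{n\times n}$ be symmetric with zero diagonal. We observe a symmetric adjacency matrix $A$ whose entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. Put
$$E=A-P,\qquad p^*=\max_{i,j}P_{ij},\qquad d_i=\sum_jP_{ij},\qquad d=\max_id_i.$$
The following two models are due to Miao and Li.

**Definition 1 (ER-type).** The periphery $\mathcal P$ is the set of nodes $i$ for which $P_{ij}$ is the same for all $j\ne i$.

**Definition 2 (Configuration-type).** The periphery $\mathcal P$ is the set of nodes $i$ for which $P_{ij}/d_j$ is the same for all $j\ne i$.

In both cases the core $\mathcal C$ is the complement of $\mathcal P$ and is assumed nonempty.

### 2.2 Algorithms for core identification

Each node is tested twice. Both tests use a large constant $K$ and a scale $\delta$, defined as the smallest power of two that is at least twice the largest observed degree.

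The first test estimates the node's row of $P$ by projection. In a sparse network a few edges can dominate a projection, so a limited amount of edge weight is removed first.

> **Algorithm 1 (trimmed projection test for node $i$).**
>
> 1. Let $B$ be $A$ without row and column $i$, and let $a$ be column $i$ of $A$ without entry $i$.
> 2. Let the columns of $V$ be an orthonormal basis of the span of $\mathbf 1$ and the eigenvectors of $B$ whose eigenvalues exceed $K\sqrt\delta$ in absolute value. Put $k=K(\operatorname{rank}V+L)$.
> 3. Compute
> $$\hat w\in\arg\min\Big\{\|V^\top\operatorname{diag}(w)V\|:\ 0\le w_j\le a_j,\ \sum_j(a_j-w_j)\le k\Big\}.\tag{1}$$
> 4. Put $\hat\pi=VV^\top\hat w$. Flag $i$ if $\|H\hat\pi\|^2>Kk\delta/n$.

Problem (1) is a semidefinite program, and solving it within a factor of two is enough.

Algorithm 1 misses the directions of $P$ whose eigenvalues lie below the noise level. Such directions still bias the signed four-cycles through a node. The second test counts these cycles, after a whitening step that prevents the large eigenvalues from inflating the variance. Define
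$$\tau(Q,q)=q\sqrt L\,\|Q\|_F+\sqrt q\,L^{3/2}\|Q\|+L^2\|Q\|_{\max}.$$

> **Algorithm 2 (whitened four-cycle test for node $i$).** Repeat independently $\lceil KL\rceil$ times:
>
> 1. Match the nodes other than $i$ uniformly at random into pairs $e=(e^+,e^-)$, leaving at most one singleton. Put $c_e=\mathbf 1_{\{e^+\}}-\mathbf 1_{\{e^-\}}$.
> 2. Give each pair, and the singleton, an independent uniform label in $\{0,1,2\}$. Let $S$ be the set of nodes with label 0, and let $\mathcal T_1,\mathcal T_2$ be the sets of pairs with labels 1 and 2.
> 3. Put $g_e=A_{S,*}c_e$ and
> $$W=\Big(\delta I+\sum_{e\in\mathcal T_2}g_eg_e^\top\Big)^{-1},\qquad Q=(g_e^\top Wg_f)_{e,f\in\mathcal T_1},\qquad y=(A_{i,*}c_e)_{e\in\mathcal T_1}.$$
> 4. Flag $i$ if $y^\top Q^\circ y>K\tau(Q^\circ,\delta/n)$.

We call the outcome of Steps 1 and 2 a *split*. The estimated core $\hat{\mathcal C}$ is the set of nodes flagged at least once by either algorithm.

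## 3 Theoretical properties

### 3.1 Theory under the ER-type model

As in Miao and Li, the signal strength is
$$h=\min_{i\in\mathcal C}\|P_{i,*}H\|.$$
We make one structural assumption.

**Assumption 1 (Incoherent approximation).** There is an $n\times r$ matrix $U$ with orthonormal columns such that
$$\|U\|_{2,\infty}\le\mu_0\sqrt{r/n},\qquad m:=\mu_0^2r\le n/2,$$
and the residual $R=(I-UU^\top)P$ satisfies $\|R\|\le\sqrt d$. We write $\rho=\|R\|_{2,\infty}$.

Necessarily $r\le m$. If $U$ holds the $r$ leading eigenvectors of $P$, with eigenvalues ordered by magnitude, then $\rho\le\|R\|=|\lambda_{r+1}|$. Nothing is assumed about $\lambda_1,\dots,\lambda_r$. Define
$$\psi=L+\min\big\{m,\ \sqrt m\,(nL)^{1/4}\big\},\qquad \xi=\min\big\{mp^*,\ \sqrt{mrp^*}\big\}.$$
We always have $\xi\le m$. Moreover,
$$\xi\le\psi\quad\text{whenever}\quad p^*\le(L/n)^{1/4}\ \text{ or }\ rp^*\le\sqrt{nL}.\tag{2}$$

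**Theorem 1.** *For every $\gamma>0$ there are constants $K$ and $C_\star$, depending only on $\gamma$, with the following property. Suppose that $P$ follows the ER-type model, Assumption 1 holds, and*
$$h^2\ge C_\star\big\{p^*(\psi+\xi)+\rho^2\big\}.\tag{3}$$
*Then $\hat{\mathcal C}=\mathcal C$ with probability at least $1-n^{-\gamma}$.*

The table compares this with Theorem 1 of Miao and Li, as stated in arXiv:2101.06388. Their density condition forces $r\lesssim\sqrt n$, so (2) holds wherever their theorem applies.

| | Miao and Li | Theorem 1, under (2) |
|---|---|---|
| Required $h^2/p^*$ | $mL+m^2$ | $L+\min\{m,\sqrt m(nL)^{1/4}\}$ |
| $r$th eigenvalue | at least of order $np^*/\sqrt r$ | unrestricted |
| Condition number | bounded | unrestricted |
| Residual | spectral norm $\lesssim\sqrt{p^*L}$ | spectral norm $\le\sqrt d$, and $\rho\le ch$ |
| Separate density condition | $np^*\gtrsim m(L+r)$ | none |
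| Rank and core size | known | unknown |

Their eigenvalue conditions in fact keep $r$ and the smallest valid $\mu_0$ bounded, because $r\lambda_r^2\le\|P\|_F^2\le np^*\lambda_1$ and $\|U\|_{2,\infty}\le\sqrt n\,p^*/|\lambda_r|$. For bounded $m$ the two signal requirements have the same order, and the gain lies in the other rows of the table. The general version in their appendix lets $m$ grow, but it retains an eigengap and the terms $mL+m^2$.

As an example, let half of the nodes form a periphery of density $p\le1/2$, and divide the rest into $r-1$ equal blocks, with $r\le n/4$. Connect blocks $k$ and $l$ with probability $p(1+\epsilon\Omega_{kl})$, where $0<\epsilon\le1$ and $\Omega$ is any symmetric sign matrix. Taking $U$ to be the normalized block indicators gives $m\le2r$ and $\rho\le p^*$. Since $h^2\gtrsim np^2\epsilon^2$, the core is recovered once
$$np\epsilon^2\gtrsim L+\min\{r,\sqrt r(nL)^{1/4}\}+rp.$$
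Here $\epsilon$ may tend to zero, $r$ may grow polynomially, and $\Omega$ may be singular.

The next result shows that $\psi$ cannot be improved by any method.

**Theorem 2.** *Let $r\ge6$, $\mu_0\ge3$, $m=\mu_0^2r\le n/2$ and $p^*\in(0,1]$. There is a finite family of ER-type models, all with the same core size and with largest edge probability $p^*$, such that:*

1. *Each $P$ in the family agrees off the diagonal with a matrix of rank $r$, and satisfies Assumption 1 with $\rho\le\|R\|\le p^*$.*
2. *Each has $h^2\ge c\,p^*\min\{\psi,np^*\}$, where $c>0$ is an absolute constant.*
3. *Every estimator, possibly randomized, recovers the core with probability at most $6n^{-1/4}$ for some member of the family.*

The cap $np^*$ is unavoidable, since $h^2\le np^{*2}$ for every $P$. In the range (2), Theorems 1 and 2 therefore determine the minimax threshold up to a constant factor:
$$\frac{h^2}{p^*}\asymp\begin{cases}\log n,& m\le\log n,\\ m,&\log n\le m\le\sqrt{n\log n},\\ \sqrt m\,(n\log n)^{1/4},&\sqrt{n\log n}\le m\le n/2.\end{cases}$$
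For instance, take $p^*\asymp1$, bounded $r$ and $m=n^{0.8}$. The earlier condition asks for $h^2\gtrsim n^{1.6}$, which no network satisfies. Our analysis of Algorithm 1 alone asks for $n^{0.8}$. The true threshold is $n^{0.65}(\log n)^{1/4}$.

Some incoherence is necessary. The remark after the proof of Theorem 2 shows that recovery can be impossible when $\|U\|_{2,\infty}=1$, even with $h^2\asymp np^{*2}$.

### 3.2 Theory under the configuration-type model

The row estimates of Algorithm 1 can also be used in the degree-corrected score of Miao and Li. Let $\hat P_{i,*}$ be the vector $\hat\pi$ computed for node $i$, with a zero inserted at position $i$. Let $D$ and $\hat D$ be the diagonal matrices of expected and observed degrees, and put
$$d_{\min}=\min_id_i,\qquad h'=\min_{i\in\mathcal C}\|P_{i,*}D^{-1}H\|.$$

**Theorem 3.** *For every $\gamma>0$ there are constants $K$ and $C_\star$ with the following property. Suppose that $P$ follows the configuration-type model, Assumption 1 holds, $d_{\min}\ge C_\star L$, and*
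$$h'\ge C_\star\left\{\frac{\sqrt{p^*(m+L)}+\rho}{d_{\min}}+\|PD^{-1}\|_{2,\infty}\sqrt{\frac L{d_{\min}}}\right\}.$$
*Then, with probability at least $1-n^{-\gamma}$, the $|\mathcal C|$ largest scores $\|\hat P_{i,*}\hat D^{-1}H\|$ belong exactly to the core nodes.*

Compared with their Theorem 3, this replaces $mL+m^2$ by $m+L$ and removes the conditions on the leading eigenvalues. We do not claim that it is optimal.

## 4 Discussion

Under the ER-type model, the difficulty of exact core identification depends on the rank and the incoherence only through $m=\mu_0^2r$, throughout the range where our bounds match. That range includes all networks with $p^*\le n^{-1/4}$, and all ranks up to $\sqrt{n\log n}$ at any density.

When the network is denser and the rank is also larger, the term $\xi$ may dominate, and we have no matching lower bound for it. It comes from deleting the diagonal of $Q$. The optimal rate under the configuration-type model is also open. Finally, the results are theoretical. The constants have not been optimized, the procedure costs much more than one SVD, and we have not evaluated it numerically.

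## Appendix A. Proofs

Fix $\gamma$. "With high probability" (w.h.p.) means with failure probability $O(n^{-\gamma-5})$. The constants in Lemmas 1–3 depend at most on $\gamma$, and $K$ is chosen large relative to them. Later constants $C,c$ may also depend on $K$. The constant $C_\star$ is chosen last, and no other constant depends on it.

### A.1 Proofs under the ER-type model

We begin with the concentration inequalities that we use.

**Lemma 1.** *(a) If $d\ge CL$, the following event $\mathcal E$ holds w.h.p.: $\|E\|\le C\sqrt d$, and the largest observed degree lies in $[d/2,2d]$.*

*(b) Let $\zeta$ have independent centered entries, bounded by 2 in absolute value and with variances at most $q$. For a fixed vector $b$ and a fixed symmetric $Q$ with zero diagonal, w.h.p.*
$$|b^\top\zeta|\le C\min\big\{\sqrt L\|b\|,\ \sqrt{qL}\|b\|+L\|b\|_\infty\big\},$$
$$|\zeta^\top Q\zeta|\le C\min\big\{\sqrt L\|Q\|_F+L\|Q\|,\ \tau(Q,q)\big\}.$$

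*Proof.* Part (a) follows from Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13) and Chernoff's bound. The two linear bounds are the inequalities of Hoeffding and Bernstein. The first quadratic bound is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For the second, decoupling (de la Peña and Montgomery-Smith, 1995) and Theorem 3.3 of Giné et al. (2000) give w.h.p.
$$|\zeta^\top Q\zeta|\le C\big(q\|Q\|_F\sqrt L+q\|Q\|L+\sqrt q\|Q\|_{2,\infty}L^{3/2}+\|Q\|_{\max}L^2\big).$$
We may assume $q\le4$, and then the right side is at most $C\tau(Q,q)$. ∎

The next lemma shows that trimming gives a Gaussian-type error bound at every density, whatever the row norms of $V$.

**Lemma 2.** *There are absolute constants $C_0,C$ with the following property. Let $a_j\sim\mathrm{Bernoulli}(\pi_j)$ be independent with $\pi_j\le q$. Let $V$ be fixed with $s$ orthonormal columns, and let $k\ge C_0s$. With probability at least $1-2e^{-k/C_0}$, every solution of (1) satisfies*
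$$\|V^\top(\hat w-\pi)\|\le C\sqrt{qk}.$$

*Proof.* The case $q=0$ is trivial. Let $v_j^\top$ be the rows of $V$. Put $k_0=k/C_0\ge s$ and $t=\sqrt{q/k_0}$, and let $\varphi$ clip its argument to $[-t,t]$. For $f\in\{\varphi,\varphi^2/(2t)\}$ define
$$Z_f=\sup_{\|u\|\le1}\Big|\sum_j(a_j-\pi_j)f(v_j^\top u)\Big|.$$
Both functions are 1-Lipschitz, vanish at zero and are bounded by $t$. Symmetrization and contraction give $\mathbb EZ_f\le4\,\mathbb E\|\sum_j\epsilon_ja_jv_j\|\le4\sqrt{qs}$, where the $\epsilon_j$ are random signs. For each $u$ the sum has variance at most $q$. By Talagrand's inequality (Massart, 2000), with probability at least $1-2e^{-k_0}$ both suprema satisfy
$$Z_f\le C'(\mathbb EZ_f+\sqrt{qk_0}+tk_0)\le6C'\sqrt{qk_0},\tag{4}$$
where $C'$ is absolute. We work on this event.

For $\|u\|\le1$, (4) gives $\sum_ja_j\min\{(v_j^\top u)^2,t^2\}\le(1+12C')q$. By rescaling, the same sum is at most $(1+12C')q(1+\|u\|^2)$ for every $u$. Let $X\succeq0$ have trace one, and average over $u\sim N(0,X)$. Since $(v_j^\top u)^2\ge v_j^\top Xv_j$ with probability at least $1/4$,
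$$\sum_ja_j\min\{v_j^\top Xv_j,t^2\}\le C_0q,\qquad\text{where we set }C_0=8(1+12C').$$
Thus at most $C_0q/t^2=k$ indices have both $a_j=1$ and $v_j^\top Xv_j>t^2$. Setting these coordinates of $a$ to zero gives a feasible $w$ with $\sum_jw_jv_j^\top Xv_j\le C_0q$.

This expression is bilinear in $(w,X)$, and both variables range over compact convex sets. By the minimax theorem, the optimal value of (1) is at most $C_0q$.

Now let $u$ be a unit vector and $t_j=v_j^\top u$. Since $|t_j-\varphi(t_j)|\le t_j^2/t$,
$$\Big|\sum_j(\hat w_j-\pi_j)t_j\Big|\le\frac1t\sum_j(\hat w_j+\pi_j)t_j^2+t\sum_j(a_j-\hat w_j)+Z_\varphi\le\frac{(C_0+1)q}t+tk+Z_\varphi.$$
Each term on the right is at most $C\sqrt{qk}$. ∎

The third lemma controls the effect of whitening one random half of a set of vectors by the other half.

**Lemma 3.** *Let $(g_e)$ be finitely many fixed vectors with $\|g_e\|^2\le4\delta$, spanning a space of dimension at most $s\le n$. Assign the indices independently and uniformly to $\mathcal T_1$ or $\mathcal T_2$, and define $W,Q$ as in Algorithm 2. Then*
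$$\mathbb E\operatorname{tr}Q\le5s,\qquad\mathbb E\|Q^\circ\|_F^2\le625s,\qquad\mathbb P(\|Q\|>96L)\le n^{-2}.$$

*Proof.* The matrix $Q'=(g_e^\top Wg_f)_{e,f\in\mathcal T_2}$ satisfies $0\preceq Q'\preceq I$ and has rank at most $s$. Hence $\operatorname{tr}Q'\le s$ and $\|Q'\|_F^2\le s$.

Fix one index $e$, or two indices $e\ne f$, and condition on all other assignments. Let $\Phi$ be the $1\times1$ or $2\times2$ block of $Q$ obtained when the fixed indices all go to $\mathcal T_1$. Its diagonal entries are at most 4. It is equally likely that they all go to $\mathcal T_2$. In that case the Woodbury identity shows that the corresponding block of $Q'$ is $I-(I+\Phi)^{-1}$.

For one index this gives $Q'_{ee}=\Phi/(1+\Phi)\ge\Phi/5$. For two it gives $|Q'_{ef}|=|\Phi_{ef}|/\det(I+\Phi)\ge|\Phi_{ef}|/25$. Summing over the indices proves the two bounds in expectation.

Next put $\Sigma_l=\sum_{e\in\mathcal T_l}g_eg_e^\top$ and $\Sigma=96\delta LI+\Sigma_1+\Sigma_2$. Then $\Sigma^{-1/2}(\Sigma_1-\Sigma_2)\Sigma^{-1/2}$ is a matrix Rademacher series with variance parameter
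$$\sigma^2\le\max_e\|\Sigma^{-1/2}g_e\|^2\le1/(24L).$$
By Tropp (2012, Theorem 1.2), its largest eigenvalue exceeds $1/2$ with probability at most $ne^{-1/(8\sigma^2)}\le n^{-2}$. Otherwise $\Sigma_1\preceq96\delta LI+3\Sigma_2\preceq96LW^{-1}$, which gives $\|Q\|\le96L$. ∎

Incoherence lets us write each row of $P$ as a combination of the other rows with small coefficients. Let $\Pi=UU^\top$, fix $i$, and put $\ell=\Pi_{ii}\le m/n\le1/2$. Set $\beta_i=0$ and $\beta_j=\Pi_{ij}/(1-\ell)$ for $j\ne i$. Row $i$ of the identity $P=\Pi P+R$ gives
$$P_{i,*}=\beta^\top P+z^\top,\qquad\|\beta\|^2=\frac\ell{1-\ell}\le\frac{2m}n\le1,\qquad\|z\|\le2\rho.\tag{5}$$

On $\mathcal E$, the scale $\delta$ is one of at most four powers of two in $[d,8d]$. By a union bound, it suffices to analyze the algorithms for each of these values separately. From now on, therefore, $\delta\in[d,8d]$ is deterministic. In particular $\delta\le8np^*$. We write $\pi=\mathbb Ea$.

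**Lemma 4.** *Let $P$ satisfy Assumption 1 with $d\ge CL$. For each node, w.h.p. $k\le C(r+L)$ and*
$$\|\hat\pi-\pi\|\le C\sqrt{p^*(m+L)}+2\rho.$$

*Proof.* The matrix $B$ is a submatrix of $A=\Pi P+R+E$. On $\mathcal E$ its $(r+1)$th singular value is thus at most $\|R\|+\|E\|\le K\sqrt\delta$. Hence $\operatorname{rank}V\le r+1$, which bounds $k$. Also
$$\|(I-VV^\top)\mathbb EB\|\le\|(I-VV^\top)B\|+\|E\|\le2K\sqrt\delta.$$
By (5),
$$\|(I-VV^\top)\pi\|\le2K\sqrt\delta\|\beta\|+2\rho\le C\sqrt{p^*m}+2\rho.$$
Since $V$ and $k$ are independent of $a$, Lemma 2 gives $\|V^\top(\hat w-\pi)\|\le C\sqrt{p^*k}$ w.h.p. Adding the last two bounds proves the claim. ∎

**Proof of Theorem 1.** Since $h^2\le p^*d$, condition (3) implies $n\ge d\ge C_\star\psi\ge C_\star L$. So $n$ is large, Lemma 1(a) applies, and each node uses at most $n$ splits. The argument below uses $O(n^4)$ high-probability events in total. Their intersection has probability at least $1-n^{-\gamma}$.

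*Step 1: no periphery node is flagged.* If $i\in\mathcal P$, then $\pi=p\mathbf 1$ for some $p\le d/(n-1)\le2\delta/n$. This vector lies in the range of $V$, and $H\pi=0$. Lemma 2 gives w.h.p.
$$\|H\hat\pi\|^2\le\|V^\top(\hat w-\pi)\|^2\le Kk\delta/n.$$
For Algorithm 2, condition on the split and on all edges not incident to $i$. Then $Q$ is fixed, and the $y_e$ are independent and centered with variances at most $4\delta/n$. Lemma 1(b) gives $y^\top Q^\circ y\le K\tau(Q^\circ,\delta/n)$ w.h.p.

*Step 2: core nodes with a large signal.* Fix $i\in\mathcal C$ and put $h_i=\|H\pi\|$. The row $P_{i,*}$ is $\pi$ with a zero inserted, so $h_i\ge h-p^*\ge h/2$. Also $h_i^2\le p^*\delta$. By (3), $\rho+p^*\le4h_i/\sqrt{C_\star}$.

By Lemma 4, there is a constant $C_1$ such that w.h.p. Algorithm 1 flags $i$ if $h_i^2\ge C_1p^*(m+L)$. For the rest of the proof assume $h_i^2<C_1p^*(m+L)$. For $C_\star\ge4C_1$ this forces $\psi<m+L$, and hence
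$$m>\sqrt{nL},\qquad d\ge\psi\ge\sqrt m(nL)^{1/4}\ge\sqrt{nL},\qquad p^*\delta\ge d^2/n\ge L.\tag{6}$$
Define the signal and noise levels
$$\Theta=\frac{h_i^4}{h_i^2+\delta\|\beta\|^2},\qquad\nu=p^*\sqrt{nL}.$$
By (5), the denominator of $\Theta$ is at most $Cp^*m$, and it is also at most $2\delta$. It follows that
$$\nu+\min\{p^*h_i^2,\ p^{*2}r\}+\frac{h_i^2\rho^2}\delta\le\frac{C\Theta}{C_\star}.\tag{7}$$
For the first two terms, combine $\Theta\ge h_i^4/(Cp^*m)$ with $h_i^2\ge C_\star p^*\psi/4$ and $h_i^2\ge C_\star p^*\xi/4$, respectively. For the third, combine $\Theta\ge h_i^4/(2\delta)$ with $h_i^2\ge C_\star\rho^2/4$.

*Step 3: some split is good.* For a given split, define
$$x_e=P_{i,*}c_e,\qquad\bar g_e=P_{S,*}c_e,\qquad\tilde g_e=(P\Pi)_{S,*}c_e,\qquad u=\sum_{e\in\mathcal T_1}x_e\bar g_e.$$
Let $\tilde W$ be defined like $W$, with $\tilde g_e$ in place of $g_e$. Since $P-P\Pi=R^\top$, we have
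$$|x_e|\le p^*,\qquad\|\bar g_e\|^2\le2p^*\delta,\qquad\|\bar g_e-\tilde g_e\|\le2\rho,\qquad\|\tilde g_e\|^2\le4\delta.\tag{8}$$
On $\mathcal E$ we also have $\|g_e\|^2\le4\delta$. Call the split *good* if

- (G1) $|\beta_S^\top u|\ge h_i^2/60$;
- (G2) $\sum_{e\in\mathcal T_2}(\beta_S^\top\bar g_e)^2\le C(h_i^2+\delta\|\beta\|^2)$;
- (G3) $\sum_{e\in\mathcal T_1}\tilde g_e^\top\tilde W\tilde g_e\le Cr$;
- (G4) $\|Q^\circ\|_F^2\le Cn$ and $\|Q\|\le96L$.

We claim that, for each fixed $A\in\mathcal E$, a split is good with probability at least an absolute constant.

Let $X=\sum_ex_e^2$, summed over all pairs of the matching. The $c_e$ have squared norm 2 and are orthogonal to each other and to $\mathbf 1$, so $X\le2h_i^2$. Moreover,
$$\mathbb EX=\Big\lfloor\frac{n-1}2\Big\rfloor\frac{2h_i^2}{n-2}\ge h_i^2.$$
Thus $X\ge h_i^2/2$ with probability at least $1/3$. Fix such a matching, so that only the labels remain random.

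Consider
$$F=\beta_S^\top u=\sum_e\sum_{j\notin e}1\{e\in\mathcal T_1\}\,1\{j\in S\}\,x_e\beta_jP_{j,*}c_e.$$
By (5) and the Cauchy–Schwarz inequality,
$$9\,\mathbb EF=\sum_ex_e\big(x_e-z^\top c_e+P_{e^+e^-}\beta^\top c_e\big)\ge X-\sqrt{2X}\,(2\rho+p^*)\ge\frac X2\ge\frac{h_i^2}4.$$
Each summand of $F$ depends on two of the independent uniform labels. Hypercontractivity for functions of degree two (O'Donnell, 2014, Chapter 10) bounds $\mathbb EF^4$ by an absolute constant times $(\mathbb EF^2)^2$. By the Paley–Zygmund inequality, $F^2\ge\frac12\mathbb EF^2\ge\frac12(\mathbb EF)^2$ with probability at least an absolute $c_0>0$. This event implies (G1).

For (G2), enlarge the sum to all pairs, and write the expectation of each square as a squared mean plus a variance. Each label governs at most two nodes, so the expected sum is at most
$$\frac19\sum_e(x_e-z^\top c_e)^2+\frac49\sum_j\beta_j^2\sum_e(P_{j,*}c_e)^2\le h_i^2+\delta\|\beta\|^2.$$
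Here we used $\sum_e(P_{j,*}c_e)^2\le2\|P_{j,*}\|^2\le2\delta$.

For (G3) and (G4), condition on $S$. Apply Lemma 3 to the $\tilde g_e$, which span at most $r$ dimensions, and to the $g_e$. By Markov's inequality, for a large absolute $C$ and large $n$, each of (G2), (G3) and (G4) fails with probability at most $c_0/6$.

A split is therefore good with probability at least $\frac13\cdot\frac{c_0}2$, which proves the claim. The splits are independent of each other and of $A$. For large $K$, w.h.p. $\mathcal E$ holds and at least one of the $\lceil KL\rceil$ splits is good.

*Step 4: concentration for a fixed split.* The bounds in this step are applied to every split drawn, good or not. Condition on the split. Then $W$, $(g_e)_{e\in\mathcal T_1}$ and $y$ depend on disjoint sets of edges. Write $x=(x_e)_{e\in\mathcal T_1}=\mathbb Ey$, so that $\|x\|^2\le2h_i^2\le2p^*\delta$. Put
$$\eta_e=g_e-\bar g_e,\qquad\Lambda=u^\top Wu,\qquad\Delta=\sum_{e\in\mathcal T_1}x_e^2\,\bar g_e^\top W\bar g_e.$$
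With all sums taken over $\mathcal T_1$,
$$x^\top Q^\circ x=\Lambda-\Delta+2\sum_ex_e\eta_e^\top W(u-x_e\bar g_e)+\sum_{e\ne f}x_ex_f\,\eta_e^\top W\eta_f.$$

Condition on $W$, and recall that $\|W\|\le1/\delta$. All coordinates of the $\eta_e$ are independent, centered and bounded by 2.

- We have $\|Wu\|\le\sqrt{\Lambda/\delta}$ and $\|x_eW\bar g_e\|\le\sqrt{2p^*/\delta}$. So the coefficient vector of the linear sum has norm at most $\sqrt{2p^*}(\sqrt\Lambda+\sqrt{2p^*})$.
- The matrix of the quadratic sum is $(xx^\top)^\circ\otimes W$. It has zero diagonal, spectral norm at most $2p^*$, and Frobenius norm at most $2p^*\sqrt n$.

Lemma 1(b) and the inequality $C\sqrt{p^*L\Lambda}\le\Lambda/2+C^2p^*L/2$ now give w.h.p.
$$x^\top Q^\circ x\ge\Lambda/2-\Delta-C\nu.\tag{9}$$

If a vector $b$ is independent of $g_e$, then Lemma 1(b), (6) and (8) give w.h.p.
$$|g_e^\top b|\le(\|\bar g_e\|+C\sqrt L)\|b\|\le C\sqrt{p^*\delta}\,\|b\|.$$
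Apply this to $b=Wg_f$ for $f\in\mathcal T_1\setminus\{e\}$, whose norm is at most $2/\sqrt\delta$ on $\mathcal E$. Apply it also to $b=W\sum_{f\ne e}x_fg_f$, whose norm is at most $\sqrt{\|Q\|/\delta}\,\|x\|$. This yields w.h.p.
$$\|Q^\circ\|_{\max}\le C\sqrt{p^*},\qquad\|Q^\circ x\|_\infty\le C\sqrt{p^*\|Q\|}\,h_i.\tag{10}$$

Finally, condition on $Q$ and apply Lemma 1(b) to $y-x$, whose entries have variances at most $2p^*$. Since $Q\succeq0$, we have $\|Q^\circ\|\le\|Q\|$. Hence w.h.p.
$$y^\top Q^\circ y\ge x^\top Q^\circ x-C\big(\sqrt{p^*L}\,\|Q\|h_i+L\|Q^\circ x\|_\infty\big)-C\tau(Q^\circ,2p^*).\tag{11}$$

*Step 5: a good split flags $i$.* Take a good split, and suppose that $\mathcal E$ and (9)–(11) hold.

The matrix with columns $g_e-\bar g_e$, $e\in\mathcal T_2$, has norm at most $\sqrt2\|E\|\le C\sqrt\delta$. So (G2) gives $\beta_S^\top W^{-1}\beta_S\le C(h_i^2+\delta\|\beta\|^2)$. By the Cauchy–Schwarz inequality and (G1),
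$$\Lambda\ge\frac{(\beta_S^\top u)^2}{\beta_S^\top W^{-1}\beta_S}\ge c\,\Theta.\tag{12}$$

Similarly, the matrix with columns $g_e-\tilde g_e$, $e\in\mathcal T_2$, has norm at most $\sqrt2(\|E\|+\|R\|)\le C\sqrt\delta$. Therefore $\tilde W^{-1}\preceq CW^{-1}$, that is, $W\preceq C\tilde W$. By (8) and (G3),
$$\Delta\le2p^{*2}\sum_{e\in\mathcal T_1}\tilde g_e^\top W\tilde g_e+\frac{8\rho^2\|x\|^2}\delta\le Cp^{*2}r+\frac{16h_i^2\rho^2}\delta.$$
Directly from (8) we also have $\Delta\le4p^*h_i^2$. By (7), these two bounds give
$$\Delta\le C\Theta/C_\star.\tag{13}$$

By (G4), (10) and $np^*\ge\sqrt{nL}$,
$$\tau(Q^\circ,8p^*)\le C\big(\nu+\sqrt{p^*}L^{5/2}\big)\le C\nu.\tag{14}$$
The middle term of (11) is at most $C\sqrt{p^*}L^{3/2}h_i$. Since $h_i^4\le2\delta\Theta\le16np^*\Theta$,
$$\big(\sqrt{p^*}L^{3/2}h_i\big)^4\le16np^{*3}L^6\,\Theta=16\,n^{-1/2}L^{9/2}\nu^3\Theta\le C\nu^3\Theta.\tag{15}$$

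Combining (9) and (11)–(15) with the bound $\nu\le C\Theta/C_\star$ from (7), we get
$$y^\top Q^\circ y\ge\big(c/2-CC_\star^{-3/4}\big)\Theta,\qquad K\tau(Q^\circ,\delta/n)\le C\Theta/C_\star.$$
For large $C_\star$ the statistic exceeds its threshold, so $i$ is flagged. ∎

**Proof of Theorem 2.** The hypotheses give $m\ge54$, $n\ge108$ and $r\le n/18$. Let $N=\lfloor n/4\rfloor\ge n/5$. Partition the nodes into sets $J_0,J_1,J_2$ of size $N$ and a remainder $Z$. Divide $Z$ as evenly as possible into $Z_1,\dots,Z_{r-5}$, so that $|Z_l|\ge n/(8r)\ge2$. Put
$$p=\frac{p^*}3,\qquad s=\min\Big\{\frac\psi{64},Np\Big\},\qquad\alpha_0=\sqrt{\frac{sp(1-p)}N},\qquad\alpha_1=\frac{4\alpha_0}{\sqrt m}.$$
Then $\alpha_1\le\alpha_0\le p$.

Let $i\in J_0$, and let $\sigma$ and $\omega$ be sign vectors on $J_1$ and $J_2$, extended by zero. Put $w=\alpha_1\sigma+\alpha_0\mathbf 1_{\{i\}}$ and $P=M^\circ$, where
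$$M=p\Big(\mathbf 1\mathbf 1^\top+\mathbf 1_{J_1}\mathbf 1_{J_1}^\top+\mathbf 1_{J_2}\mathbf 1_{J_2}^\top+\mathbf 1_Z\mathbf 1_Z^\top+\sum_l\mathbf 1_{Z_l}\mathbf 1_{Z_l}^\top\Big)+w\omega^\top+\omega w^\top.$$
The family consists of all such $P$ for which the signs are *balanced*, meaning $|\mathbf 1^\top\sigma|\le N/2$ and $|\mathbf 1^\top\omega|\le N/2$. The entries of $M$ lie in $[0,p^*]$, and $P$ attains the value $p^*$ inside each $Z_l$.

*Rank and incoherence.* The first term of $M$ is block constant on $r-2$ blocks, and its matrix of block values is positive definite. The block indicators, $\omega$ and $w$ are linearly independent. Hence $M$ has rank $r$, and these vectors span its range. An orthogonal basis of the range consists of $\mathbf 1_{J_0}$, $\mathbf 1_{J_1}$, the $\mathbf 1_{Z_l}$, the indicators of the two sign classes of $\omega$, and
$$\tilde w=\alpha_1\Big(\sigma-\frac{\mathbf 1^\top\sigma}N\mathbf 1_{J_1}\Big)+\alpha_0\Big(\mathbf 1_{\{i\}}-\frac1N\mathbf 1_{J_0}\Big),\qquad\|\tilde w\|^2\ge\tfrac34\alpha_1^2N.$$
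Let $U$ be this basis, normalized. Its squared row norms are at most $8r/n$ on $Z$, at most $4/N$ on $J_1\cup J_2$, and at most $1/N+m/(12N)$ on $J_0$. Each of these is at most $m/n$. Also $\|R\|\le\|M-P\|\le p^*\le\sqrt d$. This proves part 1.

*Signal.* The rows indexed by $J_0\setminus\{i\}$ equal $p$ off the diagonal. Every other row contains $N-1$ disjoint pairs of off-diagonal entries that differ by at least $\alpha_0$. For a node in $J_1$, $J_2$ or $Z$, pair the entries in its own set with those in $J_0\setminus\{i\}$. For node $i$, pair $J_2$ with $J_1$. So the core is $\mathcal C_i=J_1\cup J_2\cup Z\cup\{i\}$, and
$$h^2\ge(N-1)\alpha_0^2/2\ge sp^*/18.$$
This proves part 2.

*Second moment.* We construct laws $\mathbb P_i$, $i\in J_0$, and a law $\mathbb Q$ not depending on $i$, such that
$$\mathbb E_{\mathbb Q}(d\mathbb P_i/d\mathbb Q)^2\le\sqrt{2n}.\tag{16}$$
Put $b_l=\alpha_l^2/\{p(1-p)\}$, so that $b_0=s/N\le1/3$ and $b_1=16b_0/m$. Since $s\le\psi/64$, at least one of the following cases applies.

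*Case 1: $s\le L/32$.* Fix balanced signs. Let $\mathbb P_i$ be the law of $A$, and let $\mathbb Q$ be its law when $\alpha_0\mathbf 1_{\{i\}}$ is dropped from $w$. The left side of (16) equals $(1+b_0)^N\le e^s\le\sqrt n$.

*Case 2: $s\le\min\{m,\sqrt m(nL)^{1/4}\}/32$.* Let $\mathbb P_i$ be the mixture over uniform signs $\sigma,\omega$, and let $\mathbb Q$ be the law with $w=0$. Take two independent copies of the signs. Their coordinatewise products $(\epsilon_j)_{j\in J_1}$ and $(\zeta_t)_{t\in J_2}$ are again independent uniform signs. Put $Y=\sum_t\zeta_t$. The left side of (16) equals
$$\mathbb E\Big[\prod_{j,t}(1+b_1\epsilon_j\zeta_t)\prod_t(1+b_0\zeta_t)\Big]\le\mathbb E\Big[e^{b_1^2NY^2/2}\prod_t(1+b_0\zeta_t)\Big],$$
where we used $1+x\le e^x$ and averaged over the $\epsilon_j$.

The last product is the density of the law under which the $\zeta_t$ are independent with mean $b_0$. Under that law, $Y-b_0N$ is sub-Gaussian with variance proxy $N$. Using $Y^2\le2b_0^2N^2+2(Y-b_0N)^2$, we bound the expectation by
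$$e^{b_1^2b_0^2N^3}\,(1-2b_1^2N^2)^{-1/2}.$$
Here $b_1N=16s/m\le1/2$ and $b_1^2b_0^2N^3=256s^4/(m^2N)\le L/2$. This proves (16).

*Conclusion.* For any estimator $\tilde{\mathcal C}$, the events $\{\tilde{\mathcal C}=\mathcal C_i\}$ are disjoint. Two applications of the Cauchy–Schwarz inequality give
$$\frac1N\sum_{i\in J_0}\mathbb P_i(\tilde{\mathcal C}=\mathcal C_i)\le\frac{(2n)^{1/4}}N\sum_{i\in J_0}\mathbb Q(\tilde{\mathcal C}=\mathcal C_i)^{1/2}\le\frac{(2n)^{1/4}}{\sqrt N}\le3n^{-1/4}.$$
In Case 2, Chebyshev's inequality shows that the signs are balanced with probability at least $1-8/N\ge1/2$. So in both cases some member of the family has success probability at most $6n^{-1/4}$. ∎

*Remark.* Take $\alpha_1=0$ and $\alpha_0=p$ in the same construction. Then $h^2\asymp np^{*2}$, and $\|U\|_{2,\infty}=1$ because $\mathbf 1_{\{i\}}$ lies in the range of $M$. The mixture over $\omega$ equals the law with $w=0$ for every $i$, so no estimator has worst-case success probability above $2/N$.

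### A.2 Proofs under the configuration-type model

**Proof of Theorem 3.** Lemma 4 does not use Definition 1. Together with Chernoff's bound for the degrees, it shows that with probability at least $1-n^{-\gamma}$,
$$\|\hat P-P\|_{2,\infty}\le C\sqrt{p^*(m+L)}+2\rho,\qquad\|\hat D^{-1}\|\le\frac2{d_{\min}},\qquad\|D\hat D^{-1}-I\|\le C\sqrt{\frac L{d_{\min}}}.$$
We have
$$\hat P\hat D^{-1}-PD^{-1}=(\hat P-P)\hat D^{-1}+PD^{-1}(D\hat D^{-1}-I).$$
For large $C_\star$, every score is therefore within $h'/4$ of its population value $\|P_{i,*}D^{-1}H\|$.

For a core node this value is at least $h'$. For a periphery node, $P_{i,*}D^{-1}$ is constant apart from its zero $i$th entry, and the constant is at most $p^*/d_{\min}$. Its population score is thus at most $p^*/d_{\min}\le h'/4$. Every core score is at least $3h'/4$ and every periphery score is at most $h'/2$, which proves the theorem. ∎
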